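# Branching on Interactions for Surrogate Optimization (BISO): When Global Optimization Is Nearly Linear in Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the interactions among $d$ variables must decay with their order for black-box global optimization to be nearly linear in $d$. The objective is a sum of arbitrarily many unknown Lipschitz terms, and a term in $s$ variables is charged $e^{W(s)}$ times its Lipschitz constant. For regular $W$ there are only two possibilities. If $\int_1^\infty \sqrt{W(s)}\,s^{-3/2}\,ds$ diverges, then $d^{1+o(1)}$ evaluations suffice for every fixed accuracy. If it converges, then $e^{\Omega(d)}$ evaluations are necessary. When every term has at most $r\ge2$ variables, the cost of accuracy $\epsilon$ is $d\epsilon^{-r}$ up to logarithmic factors, whereas deterministic algorithms need $\Theta(d^r\epsilon^{-r})$ evaluations. The upper bounds come from an algorithm that branches on sets of variables and builds a uniformly accurate surrogate.

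**Keywords:** Black-box global optimization, Adaptive random search, Surrogate model, Partial separability, Oracle complexity

## 1 Introduction

Design, simulation and model tuning often require minimizing a nonconvex function of many variables through costly evaluations. If only a Lipschitz constant is known, the number of evaluations must grow exponentially with the dimension $d$ [1].

The theory of stochastic adaptive search sets a more optimistic target. Pure Adaptive Search [2] and Hesitant Adaptive Search [3] can reach a given level in a number of iterations linear in $d$, but they presuppose a sampler for the improving set. Maneekul, Zabinsky and Pedrielli [4] carried this "linearity result" over to BASSO, a framework that combines branching, adaptive probabilities and surrogates. Under two assumptions on the sampling distribution, they bound the expected number of evaluations needed to come within $\epsilon$ of the minimum by
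$$1+\frac dB\ln\frac{LD}{\epsilon}.\tag{1}$$
Here $L$ is a Lipschitz constant, $D$ is the diameter of the domain, and $B$ is a lower bound on the probability of improvement. Uniform sampling satisfies both assumptions, typically with $B$ exponentially small. Thus (1) does not say which objectives an actual algorithm can handle in nearly linear time.

A common source of tractability is that the objective is a sum of terms in few variables. Pattern search, branch-and-bound and Gaussian process methods all exploit this structure [5–7]. Unknown terms can be identified from evaluations [8–10], at a cost that grows with their number. With all interactions of order $r$ present, that number is of order $d^r$. The closest earlier result we know that avoids this cost concerns graph cuts. Building on [11], Plevrakis, Ragavan and Weinberg [12] find a nearly maximum cut with $d\,\mathrm{polylog}(d)$ evaluations. Their sparsifier uses the pairwise, nonnegative structure of cut functions. For general objectives we ask: *how weak must the high-order interactions be for a nearly linear number of evaluations to suffice, and what must an algorithm do to achieve it?*

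Our main contribution is an exact answer. Charge a term in $s$ variables $e^{W(s)}$ times its Lipschitz constant, and bound the total charge by one. Under a regularity condition on $W$, the complexity at small fixed accuracy is $d^{1+o(1)}$ if
$$\int_1^\infty\frac{\sqrt{W(s)}}{s^{3/2}}\,ds=\infty,\tag{2}$$
and $e^{\Theta(d)}$ otherwise (Corollary 1). Any exponential decay of the interactions is enough, and so is $W(s)\sim s/\ln^2s$. The slightly slower rate $W(s)\sim s/\ln^{2.01}s$ already forces exponentially many evaluations.

Our second contribution is a finer analysis for interactions of order at most $r\ge2$, again with no limit on their number.

| Algorithms | Evaluations for accuracy $\epsilon$ | Theorems |
|---|---|---|
| Randomized | $d\,\epsilon^{-r}$, up to logarithms | 2, 5 |
| Any surrogate fitted to uniform samples | at least $d^{\,r-1+2/(r+2)}\epsilon^{-r}$, up to logarithms | 7 |
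| Deterministic | $\Theta(d^r\epsilon^{-r})$ | 6 |

As in [4], cost means function evaluations. Minimizing the resulting surrogate requires no further evaluations, but it is NP-hard in general.

Several tools come from elsewhere. Replacing a sum by a random sample of its terms is Maurey's method [13]. Evaluating on groups of variables appears in [8, 9], and random partitions are used as in color coding [14]. Subsampling at all dyadic rates follows precision sampling and $\ell_1$ sketches of tensors [15, 16]. Condition (2) comes from the Denjoy–Carleman theorem [17]. The coefficient estimate in Lemma 6 uses Derriennic's eigenfunctions [18], and a similar estimate appears in [19].

Section 2 describes the algorithm and Section 3 analyzes it. Section 4 constructs the test problems that give the lower bounds, and Section 5 concludes. Quoted results are stated in Appendix A.

## 2 Branching on Interactions for Surrogate Optimization (BISO)

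We consider
$$\min_{x\in S}f(x),\qquad f(x)=\text{const}+\sum_{\emptyset\ne A\subseteq[d]}f_A(x_A),\tag{P}$$
where $d\ge2$ and $[d]=\{1,\dots,d\}$. Only values of $f$ are observed. Lipschitz constants refer to the maximum norm. A function belongs to one of the following classes if it has a representation (P) with the stated properties.

- $\mathcal F_W$: $S=[0,1]^d$ and $\sum_Ae^{W(|A|)}\operatorname{Lip}(f_A)\le1$.
- $\mathcal F_r$: $S=[0,1]^d$, all terms have $|A|\le r$, and $\sum_A\operatorname{Lip}(f_A)\le1$.
- $\mathcal L_r$: $S=\{0,\dots,k-1\}^d$ with $k\ge2$, all terms have $|A|\le r$, and $\sum_A\max|f_A|\le1$.

The repeated Branin and Hartmann functions of [4] lie, after rescaling, in $\mathcal F_2$ and $\mathcal F_6$. The class $\mathcal F_W$ allows interactions of every order. For example, if $g\in\mathcal F_r$ and $g(0)=0$, expanding the exponential puts $e^g$ in a fixed multiple of $\mathcal F_W$ for $W(s)=s$.

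Let $N(\mathcal F,\epsilon)$ be the least $n$ for which a randomized algorithm, making at most $n$ evaluations, returns an $\epsilon$-optimal point with probability at least $2/3$ for every $f\in\mathcal F$. By independent restarts and Markov's inequality, this is equivalent up to constants to the worst-case expected hitting time considered in (1).

Let $x^I$ agree with $x$ on $I$ and be zero elsewhere. The *anchored components* [20] of $f$ and their inversion formula are
$$f^u(x)=\sum_{I\subseteq u}(-1)^{|u\setminus I|}f(x^I),\qquad f(x^I)=\sum_{u\subseteq I}f^u(x).\tag{3}$$
The component $f^u$ depends only on $x_u$, and $f_A$ contributes to it only if $u\subseteq A$. Writing $a_u=\max|f^u|$, every $f\in\mathcal L_r$ therefore satisfies
$$a_u=0\quad(|u|>r),\qquad\sum_{u\ne\emptyset}a_u\le3^r.\tag{4}$$

BISO has three components:

1. Branch on sets of variables to locate interactions.
2. Select interactions with known probabilities adapted to their size.
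3. Add up the selected interactions, reweighted, to form a surrogate.

### 2.1 BISO Framework

A *run* is designed for $f\in\mathcal L_r$. It is given disjoint sets $V_1,\dots,V_q\subseteq[d]$, where $1\le q\le r$. A *prefix* of length $j$ is an element of $V_1\times\dots\times V_j$. A prefix of length $q$ is a *transversal*. We identify a prefix with the set of its entries. Given coefficients $\kappa_u\in[0,1]$ and parameters $\tau\in(0,1]$ and $H\ge\ln d$, the run estimates $\sum_{u\text{ transversal}}\kappa_uf^u$.

All evaluations take place on $q$-dimensional subregions. For $I_j\subseteq V_j$ and $t\in\{0,\dots,k-1\}^q$, let $x(t)$ equal $t_j$ on $I_j$ and zero elsewhere. Define the table
$$T(I_1,\dots,I_q)(t)=\sum_{s\subseteq[q]}(-1)^{q-|s|}f(x(t^s)).$$
It costs at most $k^q$ evaluations, and $\|T\|$ denotes its largest absolute entry. By (3) and inclusion–exclusion,
$$T(I_1,\dots,I_q)(t)=\sum_{\substack{u\subseteq I_1\cup\dots\cup I_q\\ u\text{ meets every }I_j}}f^u(x(t)).\tag{5}$$
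When all $I_j$ are singletons, this is the table of a single component.

Put
$$c_0=2^{-r-1}(r+1)^{-2},\quad\ell=1+\lfloor\log_2d\rfloor,\quad\gamma=\frac{c_0}{2\ell},\quad\mathcal P=\{1,\tfrac12,\dots,2^{1-\ell}\}.$$
A *thinning* $\tilde I$ of a set $I$ is obtained by drawing $\rho$ uniformly from $\{1/(r+1),2/(r+1),\dots,1\}$ and keeping each element independently with probability $\rho$.

**Step 0: Initialize.** Draw $\lceil\gamma^{-q}H\rceil$ independent *probes*. A probe consists of independent pairs $(p_h,I_h)$, $h\le q$. The rate $p_h$ is uniform on $\mathcal P$. The set $I_h$ is obtained by keeping each element of $V_h$ with probability $p_h$ and thinning the result. For a prefix $v$ of length $j-1$ and $I\subseteq V_j$, define the *score*
$$\nu(v,I)=\gamma^{\,j-q}\max_{\text{probes}}\frac{\|T(\{v_1\},\dots,\{v_{j-1}\},I,I_{j+1},\dots,I_q)\|}{p_{j+1}\cdots p_q}.$$
Scores are computed only when needed. Declare the empty prefix *found*, with $\pi(\emptyset)=1$.

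**Step 1: Form groups.** Take an unprocessed found prefix $v$ of length $j-1<q$. Draw independent uniform variables $U_{v,i}\in[0,1]$ for $i\in V_j$. For each $p\in\mathcal P$, form the group $\{i:p/2<U_{v,i}\le p\}$ with threshold $\theta=p\pi(v)\tau/2$. Each $i$ with $U_{v,i}\le2^{-\ell}$ forms a group by itself.

**Step 2: Branch groups.** For each group $I$ with at least two elements, compute $\nu(v,\tilde I)$ for $\lceil H/c_0\rceil$ independent thinnings. Draw $U'$ uniformly from $[1/2,1]$. If all these scores are below $U'c_0\theta$, discard $I$. Otherwise split it into two halves, which inherit $\theta$. Continue until only singletons remain.

**Step 3: Update probabilities.** For each remaining singleton $\{i\}$, set
$$\pi(v,i)=\min\{\pi(v),\,\nu(v,\{i\})/\tau\}.\tag{6}$$
Declare $(v,i)$ found if $U_{v,i}\le\nu(v,\{i\})/(\pi(v)\tau)$.

**Step 4: Form the surrogate.** If a found prefix of length less than $q$ is unprocessed, go to Step 1. Otherwise return the sum of $\kappa_uf^u/\pi(u)$ over the found transversals $u$.

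### 2.2 BISO Variations

Three variations assemble runs into a surrogate for $f$. Each returns a minimizer of that surrogate. Their parameters are set in Section 3.

**A: Bounded order on a lattice.** For each $q\le r$, perform runs on several random partitions of $[d]$ into $q$ parts. Take $\kappa_u$ to be the reciprocal of the number of runs in which $u$ is a transversal. Add the outputs and $f(0)$.

**B: Bounded order on a box.** Apply Variation A to the differences between successive dyadic discretizations of $f$.

**C: All orders.** Estimate the components of low order by runs that involve only a small random fraction of the variables. Then extrapolate from these components to $f$.

## 3 Analysis

We first analyze one run, then Variations A and B, and finally Variation C. Constants $C$ and $c$ may depend on $r$.

The first lemma says that the other members of a group cannot consistently cancel the contribution of one variable. Its identity is familiar from the local correction of polynomials.

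**Lemma 1.** *Let $P(J)=\sum_{w\subseteq J,\,|w|\le r}b_w$, where the $b_w$ lie in a normed space. For $i\in I$, we have $\|P(\tilde I)\|\ge c_0\|P(\{i\})\|$ with probability at least $c_0$.*

**Proof.** Assign the elements of $I\setminus\{i\}$ independently and uniformly to $r+1$ classes. For $s\subseteq[r+1]$, let $J_s$ be the union of the classes indexed by $s$. Every $w$ misses a class, so
$$\sum_{s\subseteq[r+1]}(-1)^{|s|}P(\{i\}\cup J_s)=0.$$
Some nonempty $s$ therefore has $\|P(\{i\}\cup J_s)\|\ge2^{-r-1}\|P(\{i\})\|$, and some fixed $s$ does so with probability at least $2^{-r-1}$. With probability at least $(r+1)^{-2}$, a thinning uses $\rho=|s|/(r+1)$ and keeps $i$. Conditionally on this event, it has the law of $\{i\}\cup J_s$. ∎

Let $m(v)$ be the sum of $a_u$ over the transversals $u$ extending the prefix $v$. The scores bound these sums from above.

**Lemma 2.** *With probability at least $1-qd^qe^{-H}$, every nonempty prefix $(v,i)$ satisfies $\nu(v,\{i\})\ge m(v,i)$.*

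**Proof.** Fix a prefix of length $j$ and let $I_1,\dots,I_j$ be its singletons. Take $I_{j+1},\dots,I_q$ from one probe. For $j\le h\le q$, put
$$M_h=\sum_{i_{h+1}\in V_{h+1},\dots,i_q\in V_q}\|T(I_1,\dots,I_h,\{i_{h+1}\},\dots,\{i_q\})\|.$$
Then $M_j=m(v,i)$ and $M_q=\|T(I_1,\dots,I_q)\|$.

Condition on the probe before position $h$. Split $M_{h-1}$ according to the value of $i_h$, and order the pieces as $\mu_1\ge\mu_2\ge\cdots$, padding with zeros. Since $M_{h-1}\le\sum_{b=0}^{\ell-1}2^b\mu_{2^b}$, some $b$ has $\mu_{2^b}\ge2^{-b}M_{h-1}/\ell$.

With probability $1/\ell$ we have $p_h=2^{-b}$. The index of one of the $2^b$ largest pieces is then kept with probability at least $1/2$. By (5), Lemma 1 applies to the subsequent thinning, with the sum of the table norms as the norm. Hence $M_h\ge\gamma p_hM_{h-1}$ with conditional probability at least $\gamma$.

Each probe thus gives the required score with probability at least $\gamma^q$. All probes fail with probability at most $e^{-H}$, and there are at most $qd^q$ nonempty prefixes. ∎

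**Lemma 3.** *For $f\in\mathcal L_r$, a run makes at most $Ck^qH^{3q+5}/\tau$ evaluations in expectation. There is an event $\mathcal G$, of probability at least $1-2qd^{q+1}e^{-H}$, such that the output $\hat g$ satisfies*
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\max_x\Big|\hat g(x)-\sum_{u\text{ transversal}}\kappa_uf^u(x)\Big|\Big]\le C\big(\sqrt{\tau d\ln k}+\tau d\ln k\big).$$

**Proof.** Define $\pi$ by (6) for all prefixes, and draw all $U_{v,i}$ in advance. Call a prefix *selected* if the test in Step 3 would succeed at each of its entries. Given the probes, $v$ is selected with probability $\pi(v)$. Every found prefix is selected.

*Selected prefixes are found.* Suppose that $v$ is found, $(v,i)$ is selected, and $i$ lies in a group with threshold $\theta$. Then $\nu(v,\{i\})\ge\theta$. For fixed probes, (5) shows that $\nu(v,\cdot)$ is the norm of a function as in Lemma 1. The group is therefore discarded with probability at most $e^{-H}$. At most $\ell\le d$ tested groups contain $i$.

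Let $\mathcal G$ be the event that every selected prefix is found and that the conclusion of Lemma 2 holds. A union bound gives its stated probability.

*Cost.* For a prefix $(v,i)$ of length $j$, put
$$\omega(v,i)=\gamma^{-q}\sum_{\text{probes}}\frac1{p_{j+1}\cdots p_q}\sum_{\substack{u\supseteq v\cup\{i\}\\u\text{ meets }I_{j+1},\dots,I_q}}a_u.$$
By (5), $\nu(v,I)\le\sum_{i\in I}\omega(v,i)$. A set $u$ of size at most $r$ contains at most $r^j$ prefixes of length $j$. Given $p_h$, it meets $I_h$ with probability at most $rp_h$. So (4) gives
$$\mathbb E\sum_{v,i}\omega(v,i)\le C\gamma^{-2q}H\le CH^{2q+1}.\tag{7}$$

A group is split only if its total $\omega$ is at least $c_0\theta/2$. Groups at the same depth of splitting are disjoint. An initial group $I$ therefore generates at most
$$1+\frac{4\ell}{c_0\theta}\sum_{i\in I}\omega(v,i)$$
groups. An index enters the group of rate $p$ with probability $p/2$, and on average at most one index has $U_{v,i}\le2^{-\ell}$. Given the probes, processing $v$ thus generates in expectation at most
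$$\ell+1+\frac{4\ell^2}{c_0\pi(v)\tau}\sum_i\omega(v,i)$$
groups.

The prefix $v$ is processed with probability at most $\pi(v)$, and $\pi\le\omega/\tau$ on nonempty prefixes. By (7), the expected total number of groups is at most $CH^{2q+3}/\tau$. Each costs at most $CH^{q+2}k^q$ evaluations.

*Error.* Fix probes satisfying the conclusion of Lemma 2. Then $\pi(v)\ge\min\{1,m(v)/\tau\}$ for every $v$. Let $g_v$ be the sum of $\kappa_uf^u$ over the transversals extending $v$, so that $|g_v|\le m(v)$. Put
$$Y_j=\sum_{v\text{ selected, of length }j}\frac{g_v}{\pi(v)}.$$
Then $Y_0$ is the target, and $Y_q=\hat g$ on $\mathcal G$.

Condition on the selected prefixes $v$ of length $j-1$. The difference $Y_j(x)-Y_{j-1}(x)$ is the sum of the independent centered variables
$$g_{v,i}(x)\left(\frac{\mathbf 1\{(v,i)\text{ selected}\}}{\pi(v,i)}-\frac1{\pi(v)}\right).$$
Terms with $\pi(v,i)=1$ vanish. Terms with $\pi(v,i)=0$ have $g_{v,i}=0$ and are omitted. Every other term has $m(v,i)\le\tau\pi(v,i)$, so it is bounded by $\tau$ and has variance at most $\tau m(v,i)/\pi(v)$.

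The total variance is at most $\tau\sum_{v\text{ selected}}m(v)/\pi(v)$. This bound does not depend on $x$, and its expectation is at most $3^r\tau$. Apply (A1) over the $k^d$ points of $S$, use Jensen's inequality, and sum over $j$. ∎

**Theorem 1.** *Let $f\in\mathcal L_r$ and $\epsilon,\delta\in(0,1)$. With at most*
$$C\,d\,k^r(\ln k)\,\epsilon^{-2}\delta^{-3}\big(\ln(d/\delta)\big)^{3r+8}$$
*evaluations, Variation A produces $\hat f$ such that $\max_S|\hat f-f|\le\epsilon$ with probability at least $1-\delta$.*

**Proof.** Take $H=C\ln(d/\delta)$ and $\tau=c(\epsilon\delta/H)^2/(d\ln k)$. For each $q\le r$, use $\lceil e^rH\rceil$ independent uniform assignments of the variables to $q$ parts.

A given $q$-set is a transversal of one assignment with probability $q!/q^q\ge e^{-r}$. With probability at least $1-\delta/3$, every nonempty set of size at most $r$ is therefore a transversal in some run, and all events $\mathcal G$ hold. The targets of the runs then add up to $f-f(0)$.

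By Lemma 3, the expected error restricted to this event is at most $\epsilon\delta/3$. Abort if the cost exceeds $3/\delta$ times the bound on its expectation. Two applications of Markov's inequality finish the proof. ∎

Theorem 1 extends the nearly linear bound of [12] from maximum cut to every constraint satisfaction problem with nonnegative weights and fixed $r$ and $k$. Indeed, the optimum is at least $k^{-r}$ times the total weight of the satisfiable constraints. The best of $O(k^r)$ random evaluations estimates that weight within a constant factor, with high constant probability.

**Theorem 2.** *For $r\ge2$ and $\epsilon\le1/2$,*
$$N(\mathcal F_r,\epsilon)\le C\,d\,\epsilon^{-r}\big(\ln(d/\epsilon)\big)^{3r+15}.$$

**Proof.** Let $[x]_j$ round each coordinate down to the grid $\{0,2^{-j},\dots,1-2^{-j}\}$, and let $J=\lceil\log_2(4/\epsilon)\rceil$. On the $j$th grid, define $g_j(x)=f(x)-f([x]_{j-1})$. Then $2^jg_j\in\mathcal L_r$ with $k=2^j$, and
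$$f([x]_J)=f(0)+\sum_{j=1}^Jg_j([x]_j),\qquad|f(x)-f([x]_J)|\le\epsilon/4.$$
Apply Theorem 1 to $2^jg_j$ with accuracy $2^j\epsilon/(4J)$ and $\delta=1/(3J)$. With probability at least $2/3$, the resulting surrogate is uniformly within $\epsilon/2$ of $f$, so its minimizer is $\epsilon$-optimal. Level $j$ costs at most
$$Cd\,2^{j(r-2)}\epsilon^{-2}J^6\big(\ln(dJ)\big)^{3r+8}$$
evaluations. Summing over $j$ proves the bound. ∎

We turn to interactions of every order.

**Assumption 1: Regular weights.** *The function $W:(0,\infty)\to(0,\infty)$ is such that $W(s)/s$ is nonincreasing and $W(s)/\sqrt s$ is nondecreasing.*

Examples are $s^a$ for $1/2\le a\le1$, and $s/\ln^b(s+e^{2b})$ for $b>0$. Condition (2) holds in the first family exactly when $a=1$, and in the second exactly when $b\le2$.

Write $f^{(q)}=\sum_{|u|=q}f^u$. Simply truncating the sum of the $f^{(q)}$ is not enough, because anchoring can amplify a term exponentially in its order. Under (2), however, a suitably reweighted truncation works.

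**Lemma 4.** *Suppose Assumption 1 and (2) hold. For each $\epsilon>0$, there are $r_0$ and $\alpha_1,\dots,\alpha_{r_0}$, independent of $d$, such that*
$$\Big|f(x)-f(0)-\sum_{q=1}^{r_0}\alpha_qf^{(q)}(x)\Big|\le\epsilon\qquad(f\in\mathcal F_W,\ x\in S).$$

**Proof.** Let $I_\rho$ contain each element of a ground set independently with probability $\rho$. Let $\mathcal K$ be the convex hull of the polynomials
$$\rho\mapsto e^{-W(s)}\,\mathbb E\,g(I_\rho),\qquad s\ge1,\quad g:2^{[s]}\to[-1,1].$$
This set is symmetric, and it is absorbing in the space of all polynomials. Since $|f_A(x^I)-f_A(0)|\le\operatorname{Lip}(f_A)$, formula (3) gives
$$\mathbb E f(x^{I_\rho})-f(0)=\sum_{q\ge1}\rho^qf^{(q)}(x)\in\mathcal K.\tag{8}$$

We bound derivatives after substituting $\rho=\sin^2t$. Let $\psi_t=(\cos t,\sin t)^{\otimes s}$, so that $\mathbb Eg(I_\rho)=\sum_Ig(I)\psi_t(I)^2$. In the orthonormal product basis formed from $(1,\mp\mathrm i)/\sqrt2$, the coordinates of $\psi_t$ are $2^{-s/2}e^{\mathrm it(\sigma_1+\dots+\sigma_s)}$, $\sigma\in\{\pm1\}^s$. Hence
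$$\|\psi_t^{(j)}\|_2^2=\mathbb E(\sigma_1+\dots+\sigma_s)^{2j}\le(2j-1)!!\,s^j\le(js)^j.$$
By Leibniz's rule and Cauchy–Schwarz, the $n$th derivative of $\mathbb Eg(I_{\sin^2t})$ is at most $(4ns)^{n/2}$ in absolute value.

Define $s_n$ by $W(s_n)=n$. For $s\ge s_n$, Assumption 1 gives $W(s)\ge n\sqrt{s/s_n}$. It follows that $s^{n/2}e^{-W(s)}\le s_n^{n/2}$ for all $s$. Thus every $P\in\mathcal K$ satisfies
$$\Big|\frac{d^n}{dt^n}P(\sin^2t)\Big|\le(2\sqrt{ns_n})^n\qquad(n\ge1).\tag{9}$$
Moreover, $\sqrt{W(s)}\le1+\sum_{n:\,s_n\le s}n^{-1/2}$. Integrating against $s^{-3/2}$ and using (2) gives $\sum_n(ns_n)^{-1/2}=\infty$.

We claim that, for some $r_0$, every $P\in\mathcal K$ whose coefficients of degree at most $r_0$ vanish has $|P(1)|\le\epsilon$. Otherwise take a counterexample for each $r_0$. By (9) and Arzelà–Ascoli, a subsequence of the functions $P(\sin^2t)$ converges with all derivatives. The limit satisfies (9), vanishes to infinite order at $0$, and is nonzero at $\pi/2$. This contradicts the Denjoy–Carleman theorem (A2).

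On the subspace where these coefficients vanish, the functional $P\mapsto P(1)$ thus has norm at most $\epsilon$ for the gauge of $\mathcal K$. Extend it to all polynomials by Hahn–Banach. The extension differs from $P(1)$ by a linear combination of the coefficients of degree at most $r_0$. Applying this to (8) proves the lemma. ∎

The high-order terms still affect every evaluation. We will suppress them by activating few variables at a time, and treat what remains as an evaluation error.

**Lemma 5.** *Fix $r$ and $k$, and let $\tau\ge d^{-2}$. Perturb each value of $f\in\mathcal L_r$ by at most $d^{-4q-7}$. With the same random choices, the original and perturbed runs make the same evaluations, and have outputs uniformly within $O(1/d)$, with probability $1-O(1/d)$.*

**Proof.** With probability at least $1-q/d$, the original run finds no prefix with $\pi(v)<d^{-q-1}$. Consider the two runs until such a prefix is found.

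All rates are at least $1/d$. For large $d$, every score and every number $\pi(v)\tau$ therefore changes by at most $d^{-3q-7}$. Each decision compares $U'$ or $U_{v,i}$ with a score divided by a number of size at least $cd^{-q-4}$. This ratio, truncated at one, changes by $O(d^{-2q-3})$.

Given the history before the comparison, the uniform variable has density at most $2d$, because only its group has been used. There are $O(d^q)$ decisions, so all agree with probability $1-O(1/d)$. Finally, $\pi(u)\tau\ge d^{-q-3}$ for found transversals. Each of the at most $d^q$ output terms thus changes by $O(d^{-q-1})$. ∎

The exponent in Lemma 5 depends on $q$ but not on $r$. The next proof relies on this.

**Theorem 3.** *Under Assumption 1 and (2), $N(\mathcal F_W,\epsilon)\le d^{1+o(1)}$ for every fixed $\epsilon>0$.*

**Proof.** We may assume $\epsilon<1$. Apply Lemma 4 with accuracy $\epsilon/8$, and restrict $f$ to the grid $\{0,1/k,\dots,1-1/k\}^d$ with $k=\lceil8/\epsilon\rceil$. Rounding changes $f$ by at most $\epsilon/8$. It suffices to estimate each $f^{(q)}$, $q\le r_0$, uniformly on the grid with error tending to zero in probability. Combining the estimates as in Lemma 4 then gives a surrogate within $\epsilon/2$ of $f$.

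Fix $q$ and $\eta\in(0,1/3)$. Perform $\lceil d^\eta\rceil$ independent runs. In each, independently put every variable in $V_j$ with probability $d^{-\eta/(2q)}$ for each $j\le q$, and otherwise leave it at zero. A given $q$-set is a transversal with probability at least $d^{-\eta/2}$. With probability $1-o(1)$, every $q$-set is therefore a transversal in some run. With $\kappa_u$ as in Variation A, the targets add up to $f^{(q)}$.

Choose a constant $r\ge q$ with $\eta(r+1)/(2q)\ge4q+8$. For one run, let $V=\bigcup_jV_j$ and
$$f_V(x)=f(0)+\sum_{|A\cap V|\le r}\big(f_A(x^V)-f_A(0)\big).$$
On the grid, $f_V\in\mathcal L_r$. At points supported on $V$, it differs from $f$ by at most $\beta_V=\sum_{|A\cap V|>r}\operatorname{Lip}(f_A)$. Since $s^{r+1}e^{-W(s)}$ is bounded,
$$\mathbb E\beta_V\le\sum_A\operatorname{Lip}(f_A)\big(q|A|d^{-\eta/(2q)}\big)^{r+1}=O(d^{-4q-8}).$$
With probability $1-o(1)$, all runs thus have $\beta_V\le d^{-4q-7}$. By Lemma 5, each then follows the corresponding run on $f_V$, up to an output error $O(1/d)$, except with probability $O(1/d)$. The targets for $f$ and $f_V$ differ by at most $(2d)^q\beta_V$.

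Apply Lemma 3 with $H=(q+3)\ln d$ and $\tau=d^{-1-3\eta}$. The total error is $O(d^{-\eta/2})$ in probability. The total cost is at most $d^{1+5\eta}$ with probability $1-o(1)$, and we abort otherwise. As $\eta$ is arbitrary, the theorem follows. ∎

## 4 Test Problems in High Dimensions

We now construct objectives showing that the preceding bounds cannot be substantially improved. When the objective is drawn at random, we may fix the algorithm's random choices.

### 4.1 Slowly Decaying Interactions

When (2) fails, $\mathcal F_W$ contains functions that vanish outside an exponentially small hidden region. We build them from polynomials of an average.

**Lemma 6.** *Let $P$ have degree at most $n\ge1$, with $|P|\le1$ on $[0,1]$, and let $s\ge2n$ be an integer. On $[0,1]^d$, the function $P(d^{-1}\sum_iy_i)$ is a sum of terms in at most $s$ variables, whose Lipschitz constants total at most $2s(n+1)^2e^{4n^2/s}$.*

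**Proof.** Let $B_j(\rho)=\binom sj\rho^j(1-\rho)^{s-j}$. The operator
$$Q\mapsto(s+1)\sum_{j=0}^sB_j\int_0^1QB_j$$
is self-adjoint on $L^2[0,1]$. By the beta integral and the binomial factorial moments, it maps $\rho^m$, $m\le n$, to a polynomial of degree $m$ with leading coefficient
$$\mu_m=\prod_{i=0}^{m-1}\frac{s-i}{s+2+i}\ge\exp\Big(-\sum_{i=0}^{m-1}\frac{4(i+1)}s\Big)\ge e^{-4n^2/s}.$$
The shifted Legendre polynomial $L_m$ is therefore an eigenfunction with eigenvalue $\mu_m$. Since $|L_m|\le1$ and $(s+1)\int B_j=1$, its coefficients in the basis $(B_j)$ are bounded by $1/\mu_m$. The coefficient of $L_m$ in $P$ is bounded by $2m+1$. Hence $P=\sum_jb_jB_j$ with $|b_j|\le(n+1)^2e^{4n^2/s}$.

Let $G(z_1,\dots,z_s)=\mathbb E\,b_J$, where $J$ counts successes in independent trials with probabilities $z_1,\dots,z_s$. Then $G$ is multilinear and $\operatorname{Lip}(G)\le2s\max_j|b_j|$. The average of $G(y_{i_1},\dots,y_{i_s})$ over all $(i_1,\dots,i_s)\in[d]^s$ equals $P(d^{-1}\sum_iy_i)$. ∎

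**Theorem 4.** *If Assumption 1 holds and (2) fails, there is $\epsilon_0>0$ such that $N(\mathcal F_W,\epsilon_0)\ge\frac23e^{d/8}-1$ for all $d$.*

**Proof.** Put $W_j=W(2^j)$ and $n_j=\sqrt{2^jW_j}$. Assumption 1 gives $n_j<n_{j+1}\le2n_j$ and $W_j\ge W(1)2^{j/2}$. Failure of (2) gives $\sum_jW_j/n_j<\infty$. Choose $j_0$ such that
$$\sum_{j\ge j_0}\lceil18W_j\rceil\frac e{n_j}\le1\qquad\text{and}\qquad4n_j\le2^j\quad(j\ge j_0).$$
For each $j\ge j_0$, take $\lceil18W_j\rceil$ independent uniform variables on $[-e/n_j,e/n_j]$. The sum of all these variables has a continuous even density $\Phi$, supported in $[-1,1]$. Its Fourier transform satisfies $|\hat\Phi(n)|\le e^{-18W_j}$ for $n\ge n_j$.

Let $\varphi(\rho)=\Phi(\arccos(2\rho-1))$. This function is nonnegative, is not identically zero, and vanishes for $\rho\le3/4$. The cosine series of $\Phi$ gives $\varphi=\sum_nc_nP_n$. Here $P_n$ is the shifted Chebyshev polynomial of degree $n$, and $|c_n|\le|\hat\Phi(n)|$.

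For $n_j\le n<n_{j+1}$, apply Lemma 6 to $P_n$ with $s=2^j$, noting that $4n^2/s\le16W_j$. The total charge of these terms of $\varphi(d^{-1}\sum_iy_i)$ is at most
$$2\cdot16^j\,e^{W_j+16W_j-18W_j}=2\cdot16^je^{-W_j}.$$
This is summable in $j$, and the finitely many $n<n_{j_0}$ add a bounded charge. Thus, for some $a>0$ independent of $d$,
$$f(x)=-a\,\varphi\Big(\frac1d\sum_iy_i\Big)\in\mathcal F_W$$
whenever each $y_i$ is either $x_i$ or $1-x_i$.

Make these $d$ choices independently and uniformly. By Hoeffding's inequality, a fixed point has $f(x)\ne0$ with probability at most $e^{-d/8}$. Consider the $N$ evaluation points and the answer of an algorithm that receives only zeros. With probability at least $1-(N+1)e^{-d/8}$, our $f$ vanishes at all of them. The algorithm then fails for $\epsilon_0=a\max\varphi/2$. ∎

### 4.2 Interactions of Bounded Order

Divide $[0,1]^r$ into $k^r$ equal cubes. For each center $z$, let $\psi_z(x)=(1-2k\|x-z\|_\infty)_+$. These functions are $2k$-Lipschitz, and at most one is nonzero at any point.

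**Theorem 5.** *For $d\ge r\ge1$ and $\epsilon$ sufficiently small in terms of $r$,*
$$N(\mathcal F_r,\epsilon)\ge c\,d\,\epsilon^{-r}\big(\ln(1/\epsilon)\big)^{-r-3}.$$

**Proof.** Form $b=\lfloor d/r\rfloor$ disjoint blocks of $r$ variables. Put $K=k^r$ and $\lambda=\sqrt{2\ln K}$, with $k$ large. Let
$$F(x)=\sum_{A\text{ block}}\sum_z\xi_{A,z}\psi_z(x_A),\qquad f=-\frac F{40kb\lambda},$$
where the $\xi_{A,z}$ are independent standard normal variables. By (A3) and Markov's inequality, each of the events
$$f\in\mathcal F_r,\qquad\max F\ge b\Big(\lambda-\frac{2\ln\lambda}\lambda\Big)\tag{10}$$
has probability at least $0.9$.

Suppose an algorithm makes $n\le bK\lambda^{-6}$ evaluations, including one at its answer $\hat x$. Each evaluation is a linear functional of $\xi$. Orthonormalize these functionals in order to obtain $w_1,\dots,w_n$, using zero for a redundant one. Given the past, $w_t$ is determined, and $\langle w_t,\xi\rangle$ is standard normal if $w_t\ne0$. The projection $M=\sum_t\langle w_t,\xi\rangle w_t$ reproduces all evaluations. Hence
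$$F(\hat x)\le\sum_A\max_z|M_{A,z}|=:b\mu.$$

Fix a coordinate $i=(A,z)$. Let $m_t$ be the $t$th partial sum of $M_i$, and let $v_t=\sum_{j\le t}w_{j,i}^2\le1$. The conditional expected increment of $e^{\lambda^2(1-v_t)/2}(\cosh\lambda m_t-1)$ is
$$e^{\lambda^2(1-v_{t-1})/2}\big(1-e^{-\lambda^2w_{t,i}^2/2}\big)\le\tfrac12K\lambda^2w_{t,i}^2.$$
Summing over $t$ and $i$ gives $\mathbb E\sum_i(\cosh\lambda M_i-1)\le K\lambda^2n/2$.

By convexity and Markov's inequality, $\cosh\lambda\mu\le1+5K^2\lambda^{-4}$ with probability at least $0.9$. Since $K^2=e^{\lambda^2}$, this implies $\mu\le\lambda-3(\ln\lambda)/\lambda$ for large $k$. Together with (10), with probability at least $0.7$ we have $f\in\mathcal F_r$ and
$$f(\hat x)-\min f\ge\frac1{40k\lambda^2}.$$
Taking $k=\lfloor c/(\epsilon\ln(1/\epsilon))\rfloor$ makes this gap larger than $\epsilon$. A successful algorithm therefore needs $n>bK\lambda^{-6}$. ∎

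**Corollary 1.** *Under Assumption 1, for every sufficiently small fixed $\epsilon>0$,*
$$N(\mathcal F_W,\epsilon)=\begin{cases}d^{1+o(1)}&\text{if }\displaystyle\int_1^\infty\sqrt{W(s)}\,s^{-3/2}\,ds=\infty,\\[2mm] e^{\Theta(d)}&\text{otherwise.}\end{cases}$$

**Proof.** The first case follows from Theorems 3 and 5, since $e^{-W(1)}\mathcal F_1\subseteq\mathcal F_W$. The second follows from Theorem 4 and grid search. ∎

### 4.3 Deterministic and Uniform Sampling

BISO chooses its points at random, but from highly structured subregions. The last two theorems show that neither deterministic nor uniform sampling can match it.

**Theorem 6.** *For $d\ge r$ and $\epsilon$ sufficiently small in terms of $r$, the deterministic evaluation complexity of $\mathcal F_r$ is $\Theta(d^r\epsilon^{-r})$.*

**Proof.** By (3), the grid points with at most $r$ nonzero coordinates determine $f$ on a whole grid of mesh at most $\epsilon$. This gives the upper bound.

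For the lower bound, take disjoint sets $V_1,\dots,V_r$ of size $\lfloor d/r\rfloor$, with $m=\lfloor d/r\rfloor^r$ transversals. Let $k=\lfloor1/(5\epsilon)\rfloor\ge8r$. For $\xi\in\mathbb R^{mk^r}$, put
$$h_\xi(x)=\sum_{u\text{ transversal}}\sum_z\xi_{u,z}\psi_z(x_u).$$
Its Lipschitz constants total at most $2k\sqrt m\|\xi\|_2$.

Run the algorithm on the zero function. Suppose that its evaluations and answer comprise $n\le mk^r/8$ points. Let $\Pi$ project onto the span of the corresponding linear functionals of $\xi$.

Choose the coordinates of $y$ independently among the $k$ interval midpoints. Then $h_\xi(y)=\langle\xi,\chi_y\rangle$, where $\chi_y$ is a tensor product of $r$ indicator vectors and $\|\chi_y\|_2^2=m$. Subtracting $1/k$ from every entry of each factor gives a vector $\chi_y'$ with
$$\|\chi_y-\chi_y'\|_2^2=m\big(1-(1-1/k)^r\big)\le m/8,\qquad\mathbb E\,\chi_y'\chi_y'^{\top}\preceq k^{-r}I.$$
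Hence $\mathbb E\|\Pi\chi_y\|_2^2\le2nk^{-r}+m/4\le m/2$.

For some $y$, the vector $\xi=(I-\Pi)\chi_y$ thus has norm at least $\sqrt m/2$. The function $-h_\xi/(2k\sqrt m\|\xi\|_2)$ belongs to $\mathcal F_r$ and vanishes at all $n$ points. Its value at $y$ is at most $-1/(4k)<-\epsilon$, so the algorithm fails. ∎

**Theorem 7.** *Let $r\ge2$, with $d$ large and $\epsilon$ small in terms of $r$. Suppose an algorithm evaluates $f$ at $n$ independent uniform points and then, by any rule, returns an $\epsilon$-optimal point with probability at least $2/3$ for every $f\in\mathcal F_r$. Then*
$$n\ge c\,d^{\,r(r+1)/(r+2)}\,\epsilon^{-r}\big(\ln(d/\epsilon)\big)^{-4}.$$

**Proof.** We may assume $10\le n\le(d/\epsilon)^r$. We take $f=h+G$, where $G$ uses the first $r$ variables and masks a signal $h$ in the others.

Choose disjoint sets $V_1,\dots,V_r$ of size $b=\lfloor d/r\rfloor-1$ among the other variables, and let $k=\lfloor1/(16r\epsilon)\rfloor$. For each variable $i$, independently choose one of $k$ equal subintervals of $[0,1]$ and a random sign. Let $\zeta_i$ be the piecewise linear function supported on that interval which passes through $0,1,0,-1,0$ at equally spaced points, multiplied by the sign. Put
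$$\varphi_j(x)=\frac1b\sum_{i\in V_j}\zeta_i(x_i),\qquad h=-\frac1{8rk}\prod_{j=1}^r\varphi_j.$$
The Lipschitz constants of the terms of $h$ total at most $1/2$. Also, $\mathbb Eh(x)^2\le k^{-r-2}b^{-r}$ for every $x$. Since $\min h=-1/(8rk)$, an $\epsilon$-optimal point has $|\varphi_1|\ge1/2$.

With $J=\lceil\log_2(2n^2)\rceil$ and independent standard normal $\xi_{j,z}$, define on $[0,1]^r$
$$G(x)=\sigma\sum_{j=0}^J\ \sum_{z\in2^{-j}\mathbb Z^r\cap[0,1]^r}\xi_{j,z}\big(2^{-j}-\|x-z\|_\infty\big)_+.$$
We have $\operatorname{Lip}(G)\le\sigma2^r(J+1)\max|\xi_{j,z}|$. For $\sigma=cJ^{-3/2}$, it follows that $f\in\mathcal F_r$ with probability at least $0.95$.

Let $\Delta_t$ be the distance, in the first $r$ coordinates, from the sample $X_t$ to the nearest other sample. Then $\mathbb P(\Delta_t\le s)\le\min\{1,n(2s)^r\}\le4n^{2/r}s^2$. Condition on the event that all $\Delta_t\ge n^{-2}$, which has probability at least $0.96$. The algorithm still succeeds with probability at least $1/2$, and integration gives $\mathbb E\Delta_t^{-2}\le CJn^{2/r}$.

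For each $t$, choose $j$ with $\Delta_t/4<2^{-j}\le\Delta_t/2$. The tent of level $j$ centered nearest to $X_t$ is at least $\Delta_t/8$ there, and it vanishes at all other samples. The covariance matrix of the sampled values of $G$ therefore dominates $\operatorname{diag}(\sigma^2\Delta_t^2/64)$.

Compare the joint laws of $h$, the sample points and the observations when the objective is $h+G$ and when it is $G$. Their Kullback–Leibler divergence is at most
$$32\sigma^{-2}\sum_t\mathbb E\frac{h(X_t)^2}{\Delta_t^2}\le CJ^4n^{1+2/r}k^{-r-2}b^{-r}.$$
Under the second law, the answer is independent of $h$, so it has $|\varphi_1|\ge1/2$ with probability at most $2e^{-b/8}$. Under the first law, this probability is at least $1/2$. By (A4), the divergence is at least $cb$. Rearranging proves the theorem. ∎

## 5 Conclusion

The linearity sought in [4] can be attained, up to a factor $d^{o(1)}$, on classes of nonconvex functions with dense and unknown interactions of every order. For regular weights, condition (2) says exactly when this is possible, and every other case is exponentially hard. For interactions of order $r\ge2$, the best attainable value of the factor $1/B$ in (1) is $\epsilon^{-r}$, up to logarithms.

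Two questions remain. We do not know whether the factors that separate Theorems 2 and 3 from exact linearity can be removed. Also, Lemma 5 tolerates only polynomially small evaluation errors, so the complexity under substantial noise is open.

## Appendix A: Results Used in the Analysis

**(A1) Bernstein's maximal inequality** [21, Chapter 2]. Suppose each of $Z_1,\dots,Z_n$ is a sum of independent centered variables, bounded in absolute value by $\tau$, with total variance at most $v$. Then $\mathbb E\max_i|Z_i|\le\sqrt{2v\ln(2n)}+\tau\ln(2n)$.

**(A2) Denjoy–Carleman theorem** [17, Section 1.3]. Let $(L_n)$ be positive and increasing, with $\sum_n1/L_n=\infty$. Suppose a smooth function $p$ on $\mathbb R$ satisfies $|p^{(n)}|\le L_n^n$ for all $n\ge1$. If $p$ and all its derivatives vanish at one point, then $p\equiv0$.

**(A3) Gaussian maxima** [21, 22]. For $K\ge2$ independent standard normal variables and $\lambda=\sqrt{2\ln K}$,
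$$\mathbb E\max_i|\xi_i|\le2\lambda,\qquad\mathbb E\Big|\max_i\xi_i-\lambda+\frac{\ln\lambda}\lambda\Big|=O(1/\lambda).$$

**(A4) Data processing** [21, Chapter 4]. For probability measures $P,Q$ and an event $E$, $\mathrm{KL}(P\|Q)\ge P(E)\ln(1/Q(E))-\ln2$.
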